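# Inferring noisy monotone Boolean networks with smoothed wiring from one trajectory in near-quadratic time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The regulators in a monotone Boolean network can be found by correlating successive states, at a cost that is quadratic in the number $n$ of genes. The known guarantee requires independent states with independent coordinates. A time series has neither property, because the network generates its own inputs. For such data and in-degree $k$, the known general methods take time $n^{\Theta(k)}$.

**Results:** We consider synchronous monotone networks of bounded in-degree, with update noise and regulatory effects bounded away from zero and a mild condition on the out-degrees. Suppose that each input is drawn from an arbitrary, unknown list of at least $n^\gamma$ genes, for some fixed $\gamma>0$. We prove that one trajectory of length $O(\log n)$ and $O(n^2\log n)$ operations suffice, with high probability, to recover the regulators and rules of all but an arbitrarily small fixed fraction of the genes. The rules and the initial state may be chosen by an adversary who knows the wiring. No mixing assumption is made, and measurement errors of known rate are allowed. For uniformly random wirings, and for a class of wirings with hubs, all genes are recovered. In the uniform case the trajectory length is optimal up to a constant factor.

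## 1 INTRODUCTION

A Boolean network describes each gene as on or off and updates all genes in parallel, each from a few regulators (Kauffman, 1969). Since a regulator usually acts on a given target in one direction only, it is natural to assume that each rule is increasing or decreasing in each argument. We call such rules monotone; they are also known as unate.

Logarithmically many random transitions determine a network of bounded in-degree $k$ (Akutsu *et al.*, 1999). The expensive part is the search: best-fit methods test every $k$-set of regulators for every gene (Lähdesmäki *et al.*, 2003). Maucher *et al.* (2011) showed that for monotone rules, $n^2$ correlations can replace this search. Their proof assumes independent examples from a product distribution. They pointed out that dependent examples fall outside their theorem, and studied that case experimentally.

The gap matters because the method is meant for time series. Along a trajectory, oscillations and shared ancestors can correlate a gene with many non-regulators. Dependence among the true regulators can also cancel the correlation that should reveal one of them.

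Fast learning from a trajectory is known in other settings. Bresler *et al.* (2018) learn Ising models from Glauber dynamics. Gaitonde *et al.* (2024) learn higher-order Markov random fields from these dynamics in time $O(n^2\log n)$, and Shen *et al.* (2026) treat Gaussian models. Functions of few variables can be learned from a random walk on their inputs (Bshouty *et al.*, 2005; Cornacchia *et al.*, 2026). These methods rely on updates of one variable at a time. Chandrasekaran and Klivans (2025) allow dependent coordinates, but use independent samples from a smoothed Markov random field. For one synchronous trajectory with general monotone rules, we know of no earlier algorithm whose exponent is independent of $k$, even when the wiring is uniformly random.

Here we obtain the exponent 2 for noisy monotone networks with *smoothed* wiring, in the spirit of Spielman and Teng (2004). The large-scale architecture is arbitrary, subject to an out-degree condition, provided that each input is uncertain among polynomially many genes. Under this assumption we recover all but any fixed fraction of the genes, and for standard random wirings we recover all of them. The idea is that a network could hide many regulators from suitably corrected correlations only if its wiring had an improbably short description.

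Section 2 gives the algorithm and its proof. Section 3 applies the result to specific ensembles and proves exact recovery. Section 4 discusses the assumptions and the origins of the techniques.

## 2 METHODS—CORRELATION ALONG A TRAJECTORY

*Noisy monotone networks:* fix $k\ge2$ and $0<\varepsilon\le1/4$. Each gene $i$ has $k$ *slots* $s=(i,a)$. A *wiring* $g$ places a gene $g(s)$ in each slot, with distinct genes in the slots of any one gene. The out-degree $d_j$ is the number of slots holding $j$.

Gene $i$ has a *rule* $p_i:\{0,1\}^k\to[\varepsilon,1-\varepsilon]$ that is non-decreasing or non-increasing in each argument. Each argument is either irrelevant or changes $p_i$ by at least $\varepsilon$ for some value of the others. The genes in the relevant slots are the *regulators* of $i$. With independent uniform variables $\omega_i(t)\in[0,1]$, the dynamics are

$$X_i(t+1)=\mathbf 1\big[\omega_i(t+1)\le p_i(U_{(i,1)}(t),\dots,U_{(i,k)}(t))\big],\qquad U_s(t)=X_{g(s)}(t).$$

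An example is a monotone Boolean function whose output is flipped with an unknown, gene-specific probability in $[\varepsilon,1/2-\varepsilon]$. We extend each rule multilinearly to $[0,1]^k$. The extension is 1-Lipschitz in each argument.

*Observations:* we see $Y_i(t)$, which is $X_i(t)$ flipped independently with a known probability $\eta\in[0,1/2-\varepsilon]$. We work with $Z_i(t)=(Y_i(t)-\eta)/(1-2\eta)$, whose mean given the trajectory is $X_i(t)$.

A function $\hat p$ *solves* gene $i$ if $|\hat p-p_i|<\varepsilon/4$ in every network state. The regulators are then exactly the genes whose flip can change $\hat p$ by more than $\varepsilon/2$, and the direction of such a change gives the sign. In the example above, rounding $\hat p$ gives the Boolean function.

*Smooth wirings:* fix $\gamma\in(0,1]$ and $B\ge1$. A random wiring $G$ is *smooth* if there are probability distributions $\pi_s$ on the genes such that

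$$P[G=g]\le n^{o(n)}\prod_s\pi_s(g(s))\ \text{ for all }g,\qquad \max_{s,j}\pi_s(j)\le n^{-\gamma},\tag{1}$$

and its out-degrees satisfy

$$\sum_j d_j\ln d_j\le Bn.\tag{2}$$

We write $\pi$ for the product of the $\pi_s$. The rules and the initial state may depend on $G$ in any way. The noise is independent of all three. Limits refer to $n\to\infty$ with the parameters fixed, and *whp* means with probability $1-o(1)$. It is enough for $G$ to be smooth after conditioning on a set of wirings of probability $1-o(1)$.

**THEOREM 1.** *Fix $k,\varepsilon,B$ and $\delta\in(0,1)$. There is a randomized algorithm that reads $(B/\delta)\,\varepsilon^{-O(k)}\ln n$ consecutive observations and has the following property. For every noisy monotone network with smooth wiring and every initial state, whp it uses $O(n^2\log n)$ arithmetic operations and solves all genes outside a set $V$ with $|V|\le\delta n$. Moreover, every gene in $V$ has at least two regulators in $V$. The algorithm does not need to know $\gamma$ or the $\pi_s$.*

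The rest of this section proves Theorem 1.

*Parameters:* put

$$A=1/\varepsilon,\quad \sigma=\varepsilon^{k+2},\quad \beta=\varepsilon^2\sigma^2/32,\quad \tau=\beta^4,\quad A'=2A^{2k+2},\quad \tau'=\tau/4^{k+1}.$$

Let $R\ge2$ be the least integer with

$$\varrho:=(1-2\varepsilon)^{2R}\le\frac{\delta\tau^2}{4(1+e^{4B/\delta})},\tag{3}$$

and let $T=(R+1)\lceil 2(2k+3)(A'/\tau')^2\ln n\rceil$. We number the observations $-R,\dots,T+1$. Their count is as stated in Theorem 1.

For vectors indexed by $t=1,\dots,T$, we use $\langle x,y\rangle=\frac1T\sum_tx(t)y(t)$ and its norm. Products of vectors are pointwise. The *profile* of gene $j$ is $Z_j=(Z_j(t))_t$, and its shifted profile is $Z_j^+=(Z_j(t+1))_t$. Note that $|Z_j(t)-x|\le A$ for all $x\in[0,1]$.

*Short descriptions of the wiring:* by *advice* we mean an element of a fixed set of size $n^{o(n)}$.

**LEMMA 1.** *Fix $c>0$. Suppose that each advice names a set $S$ of at least $cn$ slots and a procedure that, from the wiring outside $S$, produces a list of at most $n^{\gamma/2}$ genes for each $s\in S$. Then whp there is no advice for which every $G(s)$, $s\in S$, is on its list.*

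PROOF. For fixed advice and fixed wiring outside $S$, the completions that meet all lists have $\pi$-measure at most $n^{-\gamma cn/2}$. Apply (1) and a union bound. ■

*Cones:* a *path* moves repeatedly from a gene to the gene in one of its slots. The *cone* of $j$ is the set of endpoints of paths of length at most $R$ from $j$. Its size is at most $\Gamma=1+k+\dots+k^R$. Gene $j$ is *tree-like* if these endpoints are all distinct. Two genes are *unrelated* if their cones are disjoint.

By (2), for every set $V$ of genes and every $L>1$,

$$\sum_{j\in V}d_j\le L|V|+Bn/\ln L.\tag{4}$$

**LEMMA 2.** *(a) For each $c_0>0$ there is $c>0$ such that every set of at least $c_0n$ genes contains at least $cn$ pairwise unrelated genes. (b) Whp all but $o(n)$ genes are tree-like.*

PROOF. (a) Applying (4) $R$ times gives $c_1>0$ such that any set of at most $c_1n$ genes meets at most $c_0n/2$ cones. At most $c_1n$ genes lie in more than $\Gamma/c_1$ cones. Hence all but $c_0n/2$ genes are related to at most $\Gamma^2/c_1$ genes. Select greedily among these.

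(b) Fix $c_0>0$. If $c_0n$ genes are not tree-like, choose $cn$ unrelated ones. Explore each of their cones breadth-first until a slot points to a gene already seen. Let $S$ consist of these slots, and let the advice be $S$ and the chosen genes. Repeating the exploration leaves at most $\Gamma$ possibilities for each slot in $S$. Lemma 1 excludes this whp. ■

*The predictable part of a profile:* for an array $y=(y_s)$ indexed by slots, define

$$F^1_i(y)=p_i(y_{(i,1)},\dots,y_{(i,k)}),\qquad F_i^{r+1}(y)=p_i\big(F^r_{g(i,1)}(y),\dots,F^r_{g(i,k)}(y)\big).$$

Write $F_j=F_j^R$. This function reads only the *leaf slots* of $j$, which are the slots of the genes reached from $j$ in $R-1$ steps. Put

$$h_j(t)=F_j(U(t-R)),\qquad H_i=p_i(h_{g(i,1)},\dots,h_{g(i,k)}),$$

$$\xi_j=Z_j-h_j,\qquad \xi_i^+=Z_i^+-H_i.$$

Let $\mathcal F_t$ be generated by the network, the initial state and all noise up to time $t$. Given $\mathcal F_{t-R}$, the variables $\xi_j(t)$ and $\xi_j^+(t)$ depend only on later noise in the cone of $j$. They are therefore conditionally independent across unrelated genes. For a tree-like gene, different branches use independent noise, so both variables have conditional mean zero.

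Let $s=(i,a)$ and $j=g(s)$. By multilinearity,

$$H_i=\alpha_s+\Delta_sh_j,$$

where $\alpha_s$ is obtained by setting the $a$-th argument to 0, and $\Delta_s$ is the partial derivative in that argument. If the slot is relevant, monotonicity implies that $\Delta_s$ has a constant sign and $|\Delta_s(t)|\ge\varepsilon^k$. If $i$ is tree-like, its inputs are conditionally independent, so the calculation in Theorem 1 of Maucher *et al.* (2011) gives

$$E[\xi_j(t)Z_i(t+1)\mid\mathcal F_{t-R}]=h_j(t)(1-h_j(t))\Delta_s(t).\tag{5}$$

We cannot use (5) directly as a test, since $h_j$ depends on the unknown network.

*The Azuma–Hoeffding bound (Hoeffding, 1963; Azuma, 1967):* a sum of martingale differences, conditionally confined to intervals of lengths $c_\nu$, is at least $x>0$ with probability at most $\exp(-2x^2/\sum_\nu c_\nu^2)$.

**LEMMA 3.** *Let $\zeta_l(t)$, for $l\in J$ and $1\le t\le T$, be $\mathcal F_{t+1}$-measurable with $|\zeta_l(t)|\le A'$. Suppose that for each $t$ they are independent and centred given $\mathcal F_{t-R}$. Then*

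$$P\Big[\Big|\sum_{l,t}\zeta_l(t)\Big|\ge\tau'|J|T\Big]\le2(R+1)\,n^{-(2k+3)|J|}.$$

PROOF. Split the times into residue classes modulo $R+1$. In each class, the $|J|T/(R+1)$ terms are martingale differences when ordered by time. Apply the bound above to each class and each sign. ■

*Compressing the predictable part:* round the entries of each rule to a fixed grid of mesh at most $1/\ln n$, with $O(\log n)$ points in $[\varepsilon,1-\varepsilon]$. Call the result $\bar p_i$, and build $\bar F_j$ from these tables. There are $n^{o(n)}$ choices of $\bar p$, and $|\bar F_j-F_j|=o(1)$ uniformly.

A trajectory has $\Theta(n\log n)$ bits. The next theorem shows that, given the local wiring, $o(n\log n)$ bits approximately describe its predictable part.

**THEOREM 2.** *For a smooth wiring there is a deterministic set $\mathcal U$ of $n^{o(n)}$ arrays $u=(u_s(t))$, with entries in $[0,1]$, such that whp some $u\in\mathcal U$ satisfies*

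$$\frac1n\sum_j\|h_j-\tilde h_j\|^2\le\varrho,\qquad\text{where }\ \tilde h_j(t)=\bar F_j(u(t-R)).$$

PROOF. Split the times $1-R,\dots,T-R$ into $O(1)$ intervals of length at most $\ell=\lfloor(\gamma/8)\log_2n\rfloor$. It suffices to treat one interval $I$. The *word* of gene $l$ is $W_l=(X_l(t))_{t\in I}$, and we write $U_s=W_{G(s)}$. Given all words, let $\mu_s$ be the distribution of $W_l$ when $l$ is drawn from $\pi_s$.

*Step 1: approximating the word distributions.* We construct a fixed collection of $e^{o(n)}$ families $(\tilde\mu_s)$ of strictly positive distributions on $\{0,1\}^I$. For every assignment of words, some family will satisfy

$$\mu_s\le3\tilde\mu_s\quad\text{for all }s.\tag{6}$$

Sample each gene independently with probability $n^{-\gamma/4}$, and put

$$\hat\mu_s(W)=n^{\gamma/4}\sum_{l\text{ sampled},\ W_l=W}\pi_s(l).$$

This estimate is unbiased, and $\sum_l(n^{\gamma/4}\pi_s(l))^2\le n^{-\gamma/2}$. Its error therefore exceeds $n^{-\gamma/8}$ with probability at most $2\exp(-2n^{\gamma/4})$. So some sample of at most $2n^{1-\gamma/4}$ genes has error at most $n^{-\gamma/8}$ for all $s$ and $W$.

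The function $\hat\mu_s+2n^{-\gamma/8}$ would dominate $\mu_s$ with room to spare; already $\hat\mu_s+n^{-\gamma/8}$ does, and its total mass is at most $1+2\cdot2^\ell n^{-\gamma/8}\le3$. Normalizing the latter gives (6). There are $e^{o(n)}$ choices of such a sample together with its words.

*Step 2: conditioning on a few times.* Take a family satisfying (6) and times $t_1,\dots,t_m\in I$, where $m\le\ln n$ is chosen below. Define

$$u_s^\nu(t)=\tilde\mu_s\big[W(t)=1\ \big|\ W(t_1)=U_s(t_1),\dots,W(t_{\nu-1})=U_s(t_{\nu-1})\big],$$

$$\mathrm{err}_j=\frac1m\sum_{\nu=1}^m\big(\bar F_j(U(t_\nu))-\bar F_j(u^\nu(t_\nu))\big)^2.$$

We claim that whp, for all such families and times, at most $\varrho n/4$ genes have $\mathrm{err}_j>\varrho/2$.

If this fails and the conclusion of Lemma 2(b) holds, there is a set $J$ of at least $cn$ unrelated tree-like genes with $\mathrm{err}_j>\varrho/2$. Here $c>0$ is a constant. Let $S$ be the set of their leaf slots.

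Condition on $\omega$, which leaves the law of $G$ unchanged. Take as advice:

- the sets $J$ and $S$, the family $\tilde\mu$, the times $t_\nu$ and the tables $\bar p$;
- the state at the start of $I$;
- for each entry of each true rule $p_i$, the number of $t\in I$ for which $\omega_i(t)$ is at most that entry.

The last item has at most $(\ell+1)^{2^kn}$ values, and it determines how every gene responds to every input during $I$. Choose $\lambda$ with $1\le\lambda=o(\ln n)$ so that, for all $m\le\ln n$, the product of the number of advices, the factor in (1) and $3^{kn}$ is at most $e^{\lambda n}$. Set $m=\lceil\sqrt{\lambda\ln n}\rceil$.

Fix the advice and the wiring outside $S$. If these have a failing completion, they determine the functions $\bar F_j$ for $j\in J$, because the cones are disjoint trees. The words $(U_s)_{s\in S}$ now determine all words $W_l$, by running the dynamics forward. Hence they determine all $\mu_s$. A completion producing these words must place in each $s\in S$ a gene whose word is $U_s$. The failing completions with a given $(U_s)_{s\in S}$ thus have $\pi$-measure at most

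$$\prod_{s\in S}\mu_s(U_s)\le3^{kn}\prod_{s\in S}\tilde\mu_s(U_s).$$

It remains to bound the probability that $\mathrm{err}_j>\varrho/2$ for all $j\in J$ when the $U_s$ are independent with laws $\tilde\mu_s$. Under this law, given their values at $t_1,\dots,t_{\nu-1}$, the bits $U_s(t_\nu)$ are independent with means $u_s^\nu(t_\nu)$. By Lemma 4 below, each squared term in $\mathrm{err}_j$ has conditional mean at most $\varrho/4$. It also lies in $[0,1]$, so

$$P[\mathrm{err}_j>\varrho/2]\le e^{-m\varrho^2/8}.$$

These events are independent over $j\in J$. The total failure probability is therefore at most $\exp(\lambda n-cnm\varrho^2/8)+o(1)$. Since $m/\lambda\to\infty$, the claim follows.

*Step 3: choosing the times.* By the claim, the average of $\mathrm{err}_j$ is at most $3\varrho/4$ for every sequence of times. Choose each $t_\nu$ in turn to maximize

$$\frac1n\sum_j\big(\bar F_j(U(t))-\bar F_j(u^\nu(t))\big)^2$$

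over $t\in I$. For some $\nu$, this maximum is at most $3\varrho/4$. Use $u=u^\nu$ on $I$. This array is determined by $\tilde\mu$, fewer than $m$ times and fewer than $knm$ bits. As $m=o(\ln n)$, there are $n^{o(n)}$ possibilities. Replacing $\bar F_j(U(t))$ by $F_j(U(t))$ adds only $o(1)$. ■

**LEMMA 4.** *Let $j$ be tree-like, and let the $y_s$ be independent bits with means $u_s$. Then $E[(\bar F_j(y)-\bar F_j(u))^2]\le\varrho/4$.*

PROOF. Let $p$ be multilinear with values in $[\varepsilon,1-\varepsilon]$ on $[0,1]^k$. Let $x_1,\dots,x_k\in[0,1]$ be independent, with means $m_a$ and variances at most $\theta m_a(1-m_a)$, where $\theta\le1$. Then $p(x)$ has mean $\mu=p(m_1,\dots,m_k)$.

Expand $p(x)=\sum_Kc_K\prod_{a\in K}(x_a-m_a)$, and let $b$ be a vector of independent bits with means $m_a$. Then

$$\operatorname{Var}p(x)=\sum_{K\ne\emptyset}c_K^2\prod_{a\in K}\operatorname{Var}x_a\le\theta\operatorname{Var}p(b).$$

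Since $p(b)\in[\varepsilon,1-\varepsilon]$,

$$\operatorname{Var}p(b)\le(\mu-\varepsilon)(1-\varepsilon-\mu)\le(1-2\varepsilon)^2\mu(1-\mu).$$

Start with $\theta=1$ and apply this through the $R$ levels of the tree. ■

*Screening by residual correlation:* we now remove from each profile the signals that it shares with many other genes. Put

$$\Lambda=4/\beta,\qquad Q=1+\lceil32/(\varepsilon\beta)^2\rceil,\qquad D=\lceil e^{\sqrt{\ln n}}\rceil,\qquad M=\lceil2n\ln n/D\rceil.$$

In round $q$, the algorithm holds a finite set $\mathcal D_q$ of vectors. Let $\Psi_q(z)$ be the unique minimizer, over $v\in[\varepsilon,1-\varepsilon]^T$, of

$$\Phi_q(z,v)=\|v\|^2+\Lambda\max_{y\in\mathcal D_q}|\langle z-v,y\rangle|.$$

Strong convexity gives

$$\Phi_q(z,v)\ge\Phi_q(z,\Psi_q(z))+\|v-\Psi_q(z)\|^2.\tag{7}$$

Adding the instances $(z,\Psi_q(z'))$ and $(z',\Psi_q(z))$ of (7) gives

$$\|\Psi_q(z)-\Psi_q(z')\|^2\le\Lambda\max_{y\in\mathcal D_q}|\langle z-z',y\rangle|.\tag{8}$$

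> **Algorithm 1** Finding candidate regulators
>
> Start with $\mathcal D_1=\{0\}$ and empty sets $N_i$. For $q=1,\dots,Q$:
>
> 1. Compute the residual $r_j^q=Z_j-\Psi_q(Z_j)$ of every gene $j$.
> 2. Call $j$ *isolated* in round $q$ if $|\langle r_j^q,r_l^q\rangle|>\beta$ for at most $D$ genes $l$.
> 3. Add each isolated $j$ to every $N_i$ with $|\langle r_j^q,Z_i^+\rangle|\ge\sigma/4$.
> 4. Draw $M$ genes independently and uniformly. Add their residuals to $\mathcal D_q$ to obtain $\mathcal D_{q+1}$.

**THEOREM 3.** *Every set $N_i$ has size $O(D)$. For a smooth wiring, whp $N_i$ contains all regulators of $i$ for all but at most $\delta n$ genes $i$.*

PROOF. The size bound follows from Lemma 5 below, applied in each round.

Take $u$ from Theorem 2. Define $\tilde r_j^q=\tilde h_j-\Psi_q(\tilde h_j)$. Define $\tilde\alpha_s$ like $\alpha_s$, with $\bar p$ and $\tilde h$ in place of $p$ and $h$. Let $\mathcal V$ consist of $\mathcal D_Q$, all $\tilde r_j^q$ and all $\tilde\alpha_s$. These are $O(n)$ vectors with entries bounded by $A$.

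Call $j$ *regular* if it is tree-like, $\|h_j-\tilde h_j\|\le\tau$, and

$$|\langle\xi_j,y\rangle|\le\tau\quad\text{and}\quad|\langle\xi_j^+,y\rangle|\le\tau\qquad\text{for all }y\in\mathcal V.\tag{9}$$

*Step 1: most genes are regular.* Condition on the network and the initial state. The family $\mathcal V$ is determined by $u$ and the observed profiles of the drawn genes. As $QMT=o(n)$, it lies in a fixed collection of $n^{o(n)}$ families.

Suppose that, for one of these families, a fixed positive fraction of the genes are tree-like and violate (9). By Lemma 2(a), a set $J$ of at least $cn$ unrelated ones do so. There are at most $2^n$ choices of $J$. For each $l\in J$ there are $O(n)$ choices of the vector $y_l$, the sign and the violated inequality. For fixed choices, Lemma 3 applies to the variables $\pm\xi_l(t)y_l(t)$ or $\pm\xi_l^+(t)y_l(t)$. The union bound is at most

$$n^{o(n)}\,2^n\max_{|J|\ge cn}\big(O(n)\,n^{-2k-3}\big)^{|J|}=o(1).$$

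Together with Theorem 2 and Lemma 2(b), this shows that whp at most $\varrho n/\tau^2+o(n)$ genes are not regular.

Call $i$ *good* if it and all genes in its slots are regular. By (3), and by (4) with $\ln L=4B/\delta$, at most $\delta n/2+o(n)$ genes are not good.

*Step 2: each regular gene is isolated in some round.* A fixed set of more than $D$ genes is missed by the $M$ draws with probability at most $n^{-2}$. So whp, whenever $j$ is not isolated in round $q$, some $y\in\mathcal D_{q+1}$ has $|\langle r_j^q,y\rangle|>\beta$.

Let $j$ be regular. In every round,

$$\min_v\Phi_q(Z_j,v)\le\Phi_q(Z_j,h_j)\le1+\Lambda\tau\le2.$$

Since $\Phi_{q+1}\ge\Phi_q$, inequality (7) telescopes to $\sum_{q<Q}\|r_j^{q+1}-r_j^q\|^2\le2$. Hence $\|r_j^{q+1}-r_j^q\|\le\varepsilon\beta/4$ for some $q<Q$. For every $y\in\mathcal D_{q+1}$,

$$|\langle r_j^q,y\rangle|\le|\langle r_j^{q+1},y\rangle|+\beta/4\le2/\Lambda+\beta/4<\beta.$$

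Thus $j$ is isolated in round $q$.

*Step 3: a missed regulator forces a coincidence.* For regular $j$ and $y\in\mathcal D_q$, we have $|\langle Z_j-\tilde h_j,y\rangle|\le2A\tau$. By (8),

$$r_j^q=\xi_j+\tilde r_j^q+e,\qquad\|e\|\le\tau+\sqrt{2A\Lambda\tau}<\beta.\tag{10}$$

Let $i$ be good, let $s$ be a relevant slot of $i$, and let $j=G(s)$. Choose a round $q$ in which $j$ is isolated, and write $v_j=\Psi_q(Z_j)$. Then

$$\langle r_j^q,Z_i^+\rangle=\langle\xi_j,Z_i^+\rangle+\langle e,Z_i^+\rangle+\langle\tilde r_j^q,\xi_i^+\rangle+\langle\tilde r_j^q,\alpha_s\rangle+\langle\tilde r_j^q,\Delta_sh_j\rangle.$$

Each of the five terms can be evaluated to within $A\beta$:

- The first is $\langle h_j(1-h_j),\Delta_s\rangle$. Whp this holds for all slots of tree-like genes, by (5) and Lemma 3.
- The second and third are 0, by (10) and (9).
- The fourth is $\langle\tilde r_j^q,\tilde\alpha_s\rangle$, since $\|\alpha_s-\tilde\alpha_s\|\le k\tau+o(1)\le\beta$.
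- The fifth is $\langle h_j-v_j,\Delta_sh_j\rangle$, since $\tilde r_j^q=h_j-v_j-e$.

As $5A\beta<\sigma/4$, we obtain

$$\big|\langle r_j^q,Z_i^+\rangle-\langle\tilde r_j^q,\tilde\alpha_s\rangle-\langle h_j(1-v_j),\Delta_s\rangle\big|<\sigma/4.$$

Pointwise, $h_j\ge\varepsilon$ and $1-v_j\ge\varepsilon$, while $\Delta_s$ has constant sign and magnitude at least $\varepsilon^k$. The last inner product therefore has magnitude at least $\sigma$. Consequently,

$$j\notin N_i\quad\Longrightarrow\quad|\langle\tilde r_j^q,\tilde\alpha_s\rangle|\ge\sigma/2.\tag{11}$$

Few genes can satisfy the right-hand side. If $l$ is regular and $|\langle\tilde r_l^q,\tilde\alpha_s\rangle|\ge\sigma/2$, then (9) and (10) give

$$|\langle r_l^q,\tilde\alpha_s\rangle|\ge\sigma/2-\tau-\beta\ge\sigma/4.$$

By Lemma 5, only $O(D)$ such genes are isolated in round $q$.

*Step 4: many coincidences would compress the wiring.* Suppose that at least $\delta n/4$ good genes miss a regulator. For each, choose a missed slot and a round as in Step 3. By the pigeonhole principle and Lemma 2(a), at least $cn$ of these genes are unrelated and share a round $q$, for a constant $c>0$. Let $S$ be the set of their chosen slots.

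Take as advice $S$, $q$, $\bar p$, $u$, the profiles of the drawn genes, and the set of genes that are regular and isolated in round $q$. This advice has $n^{o(n)}$ possible values, and it determines $\Psi_q$.

From the advice and the wiring outside $S$, compute $\tilde h_l$ and $\tilde r_l^q$ whenever this needs no entry $G(s)$ with $s\in S$. Since the selected cones are disjoint trees, the computation succeeds for every gene in a slot of a selected gene. We can thus also compute $\tilde\alpha_s$ for each $s\in S$, because it uses only the other slots of the same gene.

For $s\in S$, list the genes $l$ that are regular, isolated in round $q$, and have a computed $\tilde r_l^q$ with $|\langle\tilde r_l^q,\tilde\alpha_s\rangle|\ge\sigma/2$. Declare the list empty if it is undefined or longer than $n^{\gamma/2}$. For the true advice, each list has $O(D)\le n^{\gamma/2}$ members, and it contains $G(s)$ by (11). Lemma 1 excludes this whp.

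In total, at most $3\delta n/4+o(n)$ genes miss a regulator. ■

**LEMMA 5.** *Let $y$ and the vectors $r_l$ have norm at most $A$ in a real inner product space. Suppose that for each $l$, at most $D$ indices $l'$ satisfy $|\langle r_l,r_{l'}\rangle|>\beta$. Then at most $32A^4(D+1)/\sigma^2$ indices satisfy $|\langle r_l,y\rangle|\ge\sigma/4$.*

PROOF. Greedily select at least a $1/(D+1)$ fraction of these indices so that their pairwise inner products have magnitude at most $\beta$. Say $x$ are selected. With suitable signs, Cauchy–Schwarz gives

$$(x\sigma/4)^2\le\|y\|^2\,\Big\|\sum\pm r_l\Big\|^2\le A^2(xA^2+x^2\beta).$$

Since $A^2\beta=\sigma^2/32$, it follows that $x\le32A^4/\sigma^2$. ■

*Estimating local statistics:* let $\bar E$ denote expectation under the conditional law of $(X(t-1),X(t),X(t+1))$ given $\mathcal F_{t-R}$, averaged over $1\le t\le T$. Write $(X^-,X,X^+)$ for a triple with this law. Its two transitions follow the network dynamics. Since $R\ge2$, the law of $X^-$ is a mixture of product distributions with marginals in $[\varepsilon,1-\varepsilon]$.

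Let $\varphi$ be a function of at most $2k+2$ of these $3n$ bits, with $|\varphi|\le1$. Let $[\varphi]$ be the time average of its multilinear extension evaluated at $(Z(t-1),Z(t),Z(t+1))$. The measurement errors are independent, so each term is unbiased given the trajectory. Apply Lemma 3 to each of the $O(n^{2k+2})$ indicators of patterns on at most $2k+2$ bits. By linearity, whp

$$\big|[\varphi]-\bar E\varphi\big|\le\tau\quad\text{for all such }\varphi.\tag{12}$$

*Completing the network:* once a gene is solved, its prediction error exposes its own noise, and correlating with that noise finds its targets. We do not know which genes are solved, so the algorithm filters prediction errors by an orthogonality test.

A *hypothesis* for gene $j$ is a function $\hat p$ of at most $k$ genes with values in $\tau\mathbb Z\cap[0,1]$. Its residual is $r=X_j-\hat p(X^-)$, and its loss is $[r^2]$.

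> **Algorithm 2** Fitting and propagating rules
>
> FIT$(i)$ considers the hypotheses that have all variables in $N_i$ or at most one variable outside $C_i$. It finds one of least loss. If $i$ has no hypothesis yet, or the loss improves by at least $\tau$, it installs this hypothesis and puts it in a queue.
>
> 1. For every $i$, set $C_i=\emptyset$ and call FIT$(i)$.
> 2. While the queue is non-empty, remove a hypothesis, say for gene $j$ with residual $r$.
>    - *Accept* $r$ if $|[rr']|\le\beta/2$ for every previously accepted residual $r'$ of another gene.
>    - If $r$ is accepted, then for every $i$ with $j\notin C_i$ and $|[rX_i^+]|\ge\sigma/2$, add $j$ to $C_i$ and call FIT$(i)$.
> 3. Return the installed hypotheses.

**THEOREM 4.** *Assume (12). Algorithm 2 uses $O(n^2T)$ operations and solves all genes outside a set $V$. Every $i\in V$ has a regulator outside $N_i$ and at least two regulators in $V$.*

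PROOF. Losses lie in $[-\tau,1+\tau]$, so each gene installs $O(1)$ hypotheses. The residuals that put genes into $C_i$ satisfy $|\bar E[rr']|\le\beta$ pairwise, and $|\bar E[rX_i^+]|\ge\sigma/4$. Lemma 5 with $D=1$ gives $|C_i|=O(1)$. There are therefore $O(n)$ calls of FIT and $O(n)$ queue entries. Each costs $O(nT)$ operations.

Let $V$ be the set of genes for which no call of FIT considered the true regulator set, and let $j\notin V$. Regard $p_j$ as a function of the network state, and put $r^\circ=X_j-p_j(X^-)$. Every hypothesis satisfies

$$\bar E[r^2]=\bar E[(r^\circ)^2]+\bar E[(\hat p-p_j)^2(X^-)].$$

Some hypothesis that was considered is uniformly within $\tau$ of $p_j$. The final loss exceeds its loss by at most $\tau$. By (12), the final hypothesis therefore satisfies

$$\bar E[(\hat p-p_j)^2(X^-)]\le\tau^2+3\tau\le4\tau.\tag{13}$$

The difference $\hat p-p_j$ depends on at most $2k$ bits, and each pattern of these bits has probability at least $\varepsilon^{2k}$. Hence $|\hat p-p_j|\le2\sqrt\tau\,\varepsilon^{-k}<\varepsilon/4$, and $j$ is solved.

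Let $r$ be the final residual of $j$. Given $X^-$, the variable $r^\circ$ is centred and independent of the other coordinates of $X$. So $\bar E[r^\circ r']=0$ for every residual $r'$ of another gene, whether that residual is accurate or not. By (12) and (13), $|[rr']|\le3\sqrt\tau\le\beta/2$. Thus $r$ is accepted.

Now suppose that $j$ regulates $i$. Given $X^-$, the coordinates of $X$ are independent, and the calculation behind (5) gives

$$|\bar E[r^\circ X_i^+]|\ge\varepsilon(1-\varepsilon)\varepsilon^k\ge\sigma.$$

Therefore $|[rX_i^+]|\ge\sigma-3\sqrt\tau\ge\sigma/2$, and $j$ enters $C_i$.

At termination, $C_i$ thus contains all regulators of $i$ outside $V$. If at most one regulator lies in $V$, the last call of FIT$(i)$ considered the true regulator set. The same holds if all regulators lie in $N_i$. In both cases $i\notin V$. ■

PROOF OF THEOREM 1. Run Algorithms 1 and 2. Theorems 3 and 4 give the claims about $V$ and the cost of Algorithm 2. The inner products in Algorithm 1 cost $O(n^2T)$.

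Each minimization has dimension $T=O(\log n)$, and its objective and a subgradient can be evaluated in $O(MT)$ operations. The ellipsoid method (Grötschel *et al.*, 1988) deterministically finds a feasible point whose value is within $n^{-2}$ of the minimum in $M(\log n)^{O(1)}$ operations. By (7), this point is within $1/n$ of the minimizer. That error is absorbed by the strict inequalities in Step 2 of the proof of Theorem 3 and in (10). All minimizations together cost $nM(\log n)^{O(1)}=o(n^2)$. ■

## 3 RESULTS FOR NETWORK ENSEMBLES

*Arbitrary candidate lists:* let each slot draw independently and uniformly from its own list of at least $n^\gamma$ genes, and suppose that $\sum_s\pi_s(j)\le B_0$ for all $j$, with $B_0\ge1$ fixed. Condition on each gene having distinct inputs. This multiplies probabilities by at most $(1-k^2n^{-\gamma})^{-n}=e^{o(n)}$, so (1) holds.

A given out-degree sequence has probability at most

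$$e^{o(n)}\prod_jB_0^{d_j}/d_j!\le e^{o(n)}\prod_j(eB_0/d_j)^{d_j}.$$

There are at most $2^{(k+1)n}$ sequences, so (2) holds whp with $B=k\ln(eB_0)+k+1$. Theorem 1 therefore covers modular, layered and spatial architectures of this form, with any pattern of feedback among the lists.

An adversary may also rewire $o(n)$ slots afterwards, provided that (2) still holds. Summing over the rewired set shows that (1) is preserved with $\pi_s(j)$ replaced by $(\pi_s(j)+1/n)/2$.

*Exact recovery:* suppose that there are weights $w_j\ge1$ and a constant $B_0$ such that

$$P[G(s)=j\mid\text{all other entries}]\le w_j/n,\qquad\sum_jw_j\ln(ew_j)\le B_0n.\tag{14}$$

This includes Kauffman's uniformly random wiring, with $w_j=2$. It also includes block models with connection probabilities $O(1/n)$, and wirings whose expected out-degrees follow a power law of exponent greater than 2.

**THEOREM 5.** *Under (14), for any noisy monotone rules and any initial state, whp all genes are solved from $O(\log n)$ consecutive observations in $O(n^2\log n)$ operations. For uniformly random wiring, $\varepsilon^{-O(k)}\ln n$ observations suffice.*

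PROOF. By averaging, the bound in (14) holds when conditioning on any subset of the other entries. Hence $P[G=g]\le n^{-kn}\prod_jw_j^{d_j}$.

Each term $\ln w_{G(s)}$ is $O(\log n)$ and has conditional mean at most $B_0$. The Azuma–Hoeffding bound gives $\sum_jd_j\ln w_j\le(kB_0+1)n$ whp. On this event, (1) holds with uniform $\pi_s$.

A multinomial coefficient with parts $d_j$ is at most $\prod_j(kn/d_j)^{d_j}$. A given degree sequence thus has probability at most $\prod_j(kw_j/d_j)^{d_j}$. A union bound gives $\sum_jd_j\ln(d_j/(kw_j))\le(k+1)n$ whp. So (2) holds whp with $B=k(B_0+\ln k+1)+2$, and Theorem 1 applies.

Let $n\theta_x$ be the largest total weight of $x$ genes. As in (4), $\theta_x\le Lx/n+B_0/\ln L$ for every $L>1$. Choose $\delta$ such that $\theta_x\le1/(8k^2B_0)$ for all $x\le\delta n$. We show that whp the set $V$ of Theorem 1 is empty.

If it is not, keep two slots pointing into $V$ for each gene of $V$. In the resulting graph, take a strongly connected component with no outgoing edge. List its genes $v_1,\dots,v_x$ in breadth-first order. Of its $2x$ kept slots, $x-1$ discover $v_2,\dots,v_x$, one further slot points to $v_1$, and the remaining $x$ point into the component.

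There are at most $k^{2x}\,4^x\,2x$ ways to choose the slots and assign these roles. For a fixed list and fixed roles, the probability is at most $\theta_x^x\prod_l(w_{v_l}/n)$. Summing over lists bounds the probability that such a component exists by

$$\sum_{1\le x\le\delta n}2x\,(4k^2B_0\theta_x)^x.$$

The $x$-th term is at most $2x\,2^{-x}$. For fixed $x$ it tends to zero, because $\theta_x\to0$. By dominated convergence the sum is $o(1)$.

For uniform wiring we may take $B_0=4$, $\theta_x=2x/n$ and $\delta=1/(64k^2)$. This gives the stated number of observations. ■

*Trajectory length:* consider uniform wiring with all slots relevant. There are $\binom nk^n$ equally likely families of regulator sets, while $m$ observations take at most $2^{nm}$ values. Exact recovery with probability bounded away from zero therefore needs $m\ge(k-o(1))\log_2n$, whatever the running time. For fixed $k$ and $\varepsilon$, Theorem 5 matches this up to a constant factor.

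## 4 DISCUSSION

Maucher *et al.* (2011) contrasted the cost $O(n^2m)$ of correlation on $m$ examples with the cost $O(n^{k+1}m)$ of exhaustive search. Theorems 1 and 5 show that, for smooth wirings and positive noise, the first cost is attainable when all examples come from one trajectory. The network may oscillate, have many metastable states or mix exponentially slowly.

Both assumptions on the rules have a role. Without update noise, a trajectory can rest at a fixed point and reveal almost nothing. Without monotonicity, half of the genes could be fair coins and the others noisy parities of $k$ randomly chosen coins. An instance of sparse noisy parity can be planted at a random gene of this network. Extending Theorem 1 to such rules would thus solve that problem in near-quadratic time for every $k$. The known algorithms take time $n^{\Omega(k)}$ (Valiant, 2015).

Several ingredients have earlier sources. The counting in Theorem 2 is related to entropy inequalities for processes on random graphs (Bowen, 2010; Backhausz and Szegedy, 2018). Conditioning on a few coordinates follows the pinning method (Montanari, 2008; Raghavendra and Tan, 2012). Lemma 4 is a variance form of signal decay in noisy formulas (cf. Evans and Schulman, 1999). The bounded approximations in Algorithm 1 are in the spirit of Trevisan *et al.* (2009), and removing shared signals through control genes is established practice (Gagnon-Bartsch and Speed, 2012). The set $V$ is analogous to a stopping set in iterative decoding (Di *et al.*, 2002).

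The new step is to turn missed correlations into a short description of the wiring. This lets the rules depend on the wiring. Mean-field analyses of Boolean networks, in contrast, draw the two independently (Derrida and Pomeau, 1986; Mozeika and Saad, 2011).

The results are asymptotic. The constants and the network sizes required by the proofs are far beyond those of present experiments, and we report no simulations. All genes must be observed at consecutive steps. Smoothness excludes self-loops or short feed-forward loops at a positive fraction of the genes. We prove exact recovery only under (14), and we make no claim for worst-case wirings.

## 5 CONCLUSION

For noisy monotone Boolean networks of bounded in-degree with smooth wiring, correlation methods do not need independent examples. One trajectory of logarithmic length yields all but any fixed fraction of the rules in time $O(n^2\log n)$. For uniformly random wiring and the weighted ensembles of Section 3, it yields the whole network.
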